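# How Many Within-Group Statistics Does a Triple Difference Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without covariates, a triple difference (DDD) can be assembled from one difference-in-differences (DiD) per group. Ortiz-Villavicencio and Sant'Anna (2025) show that this fails with covariates, and they propose a doubly robust estimator that combines unit-level data across groups. We determine how much the comparison group must report if it reports once, without seeing the other group's data. We assume two periods, bounded outcome changes, $d$ bounded and nondegenerate covariates, strong overlap, and their either-or condition for linear regressions and logistic propensity scores with $\ell_1$-bounded slopes. No finite list of continuous estimands from the comparison group identifies the effect. For fixed $d$, the number of bits necessary and sufficient for root-$n$ estimation is of order $(\log n)^{d+1}/(\log\log n)^d$, and we find the leading constant. For $d=(\log n)^\alpha$ with $\alpha>1$, it is $n^{(\alpha-1)/(\alpha+1)+o(1)}$. Once $d$ is a power of $n$, a constant number of bits per unit is necessary. By contrast, for $d$ up to a small power of $n$, $O(d\log n)$ bits suffice if the regressions are known to be linear or one follow-up query is allowed.

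**JEL:** C14; C21; C23.

**Keywords:** Triple Differences; Double Robustness; Unpoolable Data; Lower Bounds.

## 1 Introduction

Much of the appeal of triple differences is that the analysis splits by group. One computes a DiD between eligible and ineligible units in a state that enabled a policy, does the same in a state that did not, and subtracts (Olden and Møen, 2022). The comparison state contributes a single number, computed without any knowledge of the other state. This is valuable when records cannot leave the jurisdiction that holds them.

Ortiz-Villavicencio and Sant'Anna (2025), henceforth OVS, show that this recipe is biased when parallel trends holds only conditionally on covariates. The comparison state's DiD averages over the wrong covariate distribution. Their remedy combines three doubly robust DiDs, two of which compare units from different states.

Their negative result concerns one choice of within-group statistic. It leaves open whether a better choice, or a short list of statistics, could restore a group-by-group analysis with the same robustness. This seems plausible, because the usual working models are linear and logistic and have only $O(d)$ coefficients.

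We show that no fixed list works, and we determine how long the report must be. The analyst may hold all the microdata of the enabling group, while the comparison group releases one summary. In the two-period model of Section 2, which adds boundedness and nondegeneracy conditions to the linear-or-logistic condition of OVS, the shortest summary that permits root-$n$ estimation has the following length.

| Number of covariates | Bits |
|---|---|
| $d$ fixed | $(1+o(1))\dfrac{(\log n)^{d+1}}{2^{d+1}(d+1)!\,(\log\log n)^d\log 2}$ |
| $d=(\log n)^{\alpha}$, $\alpha>1$ | $n^{(\alpha-1)/(\alpha+1)+o(1)}$ |
| $d\ge n^a$, $a>0$ | at least a constant times $n$ |

The lower bounds cover every summary and every estimator. If the outcome regressions are known to be linear, $O(d\log n)$ bits suffice for $d$ up to a small power of $n$. In the second row, double robustness therefore raises the cost from a power of $\log n$ to a power of $n$.

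The reason is as follows. A logistic propensity score makes the covariate law of the treated an exponential tilt of that of the comparison units. The comparison group does not know which tilt is needed, so it must describe the Laplace transform of its conditional DiD. That function is infinite-dimensional, although the tilt is not.

**Related literature:** Covariate adjustment in DDD is also studied by Leventer (2025), Akbari, Kiyavash and Ghassami (2025), and Liu (2026), all with unit-level data from both groups. Karim, Webb, Austin and Strumpf (2024) develop DiD from regressions run in separate data silos. Han et al. (2025) obtain robust federated estimators by first sending covariate means from the target site to the other sites. Closest in aim are Kim et al. (2022), who build a single predictor that competes with propensity weighting for many unknown target populations. Such a predictor is one kind of summary, so our lower bounds limit how briefly it can be described. To our knowledge, the required length was not previously known for this model.

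Our tools are borrowed. The estimator builds on entropy balancing (Hainmueller, 2012; Zhao and Percival, 2017) and doubly robust DiD (Sant'Anna and Zhao, 2020). Moments serve as approximately sufficient statistics in Huggins, Adams and Broderick (2017), and Bardenet, Doucet and Holmes (2017) subsample a Taylor remainder. The order in the first row is that of the metric entropy of classes of entire functions (Kolmogorov and Tikhomirov, 1959). The antipodal argument follows DeVore, Howard and Micchelli (1989). For growing $d$ we reduce from the index problem (Kremer, Nisan and Ron, 1999). Liberty et al. (2016) prove related bounds for summaries of contingency tables.

**Organization of the paper:** Section 2 sets up the model, and Section 3 gives an example and practical consequences. Section 4 states the results, and Section 5 concludes. Proofs are in the Appendix.

## 2 Framework

There are two periods. A unit belongs to the enabling group ($S=2$) or the comparison group ($S=\infty$), and it is eligible ($Q=1$) or not ($Q=0$). A pair $c=(s,q)$ is a *cell*. Only the cell $\star=(2,1)$ is treated, and only in period 2. Potential outcomes are $Y_t(2)$ and $Y_t(\infty)$. We observe a random sample of $n$ units, with covariates $X\in\mathbb R^d$, $d\ge1$, and outcome change $Z=Y_2-Y_1$.

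Write $E_c$ and $\hat E_c$ for population and sample means in cell $c$. Let $F_c$ be the law of $X$ in that cell, $\mu_c$ its mean, and $m_c(x)=E_c[Z\mid X=x]$. Let $\beta_c$ be the least squares coefficient of $Z$ on $\tilde X=(1,X')'$ in cell $c$, and let $U=Z-\beta_c'\tilde X$ be the residual there. For $j\in\mathbb N^d$, put $|j|=\sum_ij_i$, $j!=\prod_ij_i!$ and $x^j=\prod_ix_i^{j_i}$. Logarithms are natural.

### 2.1 Parameter of interest and assumptions

The target is $ATT=E_\star[Y_2(2)-Y_2(\infty)]$. Fix constants $\kappa\in(0,0.1]$ and $R>0$, and put $r=\min\{R,1/2\}$.

**Assumption ID (Identification).** There is no anticipation: $E_\star[Y_1(2)-Y_1(\infty)\mid X]=0$. The eligible-minus-ineligible gap in $E[Y_2(\infty)-Y_1(\infty)\mid S,Q,X]$ is the same in both groups.

**Assumption SO (Strong Overlap).** $P(S=s,Q=q\mid X)\ge\kappa$ for all four cells.

**Assumption B (Bounds).** $|Z|\le1$, $X\in[-1,1]^d$, and $\operatorname{Var}_c(X)\succeq\kappa I$ in every cell.

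**Assumption DR (Either-Or Specification).** For each of the three untreated cells $c$, at least one of the following holds.

1. The regression $m_c$ is affine.
2. Among units in $\star$ or $c$, the probability of being in $\star$ given $X$ is logistic in $\tilde X$, with slope $\gamma_c$ satisfying $\|\gamma_c\|_1\le R$. Equivalently, $dF_\star/dF_c\propto e^{\gamma_c'x}$.

Assumptions ID and SO are those of OVS. Assumption DR is their condition with eight admissible combinations, applied to linear and logistic working models. When $X$ has full support, Assumption SO already implies $\|\gamma_c\|_1\le\log(1/\kappa)$.

Let $\mathcal P_d$ be the set of laws satisfying the four assumptions. By Theorem 4.1 of OVS,

$$ATT=E_\star Z-\theta_{2,0}-\theta_{\infty,1}+\theta_{\infty,0},\qquad \theta_c=\int m_c\,dF_\star. \tag{2.1}$$

### 2.2 Within-group summaries

At the population level, a *list of $N$ estimands* is a map $\Psi$ from the comparison group's observable law to $\mathbb R^N$ that is continuous in total variation on the model. DiD estimands, regression coefficients and moments are examples. The list has *accuracy* $\varepsilon$ if some function of $\Psi$ and of the enabling group's entire observable law is within $\varepsilon$ of $ATT$ throughout $\mathcal P_d$. Let $N_d(\varepsilon)$ be the smallest length of such a list.

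In a sample, a *$B$-bit procedure* has two parts. The comparison group computes a message $M\in\{0,1\}^B$ from its own data. The analyst computes $\widehat{ATT}$ from $M$ and the enabling group's microdata. The two may share a random seed. The procedure has *accuracy* $\varepsilon$ if

$$P\big(|\widehat{ATT}-ATT|\le\varepsilon\big)\ge 2/3\quad\text{for every }P\in\mathcal P_d.$$

Let $B_{n,d}(\varepsilon)$ be the smallest such $B$, or $\infty$ if there is none.

## 3 Implications for Empirical Practice

A natural attempt is to have each group publish its regression output. A small example shows why this is not enough.

Take four equally likely cells and two covariates in $\{-1,1\}$. The covariates are uniform in the comparison group and have probabilities proportional to $e^{(x_1+x_2)/2}$ in the enabling group. Let $Z\in\{-1,1\}$ have conditional mean $\pm X_1X_2$ in cell $(\infty,1)$ and zero elsewhere.

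Under the two signs, every cell has the same means and covariances of $(X,Z)$. The within-group DiDs, linear regressions and logits all agree. Yet (2.1) gives $ATT=\mp\tanh^2(1/2)\approx\mp0.21$. All three propensity models are correct, so the OVS estimator tells the two cases apart, while the published output cannot.

Reporting one interaction would repair this example. Section 4 shows that no finite number of such repairs covers the model. A researcher who cannot pool the data can instead rely on linearity in the comparison group, arrange a follow-up query, or request a summary that grows with $n$.

## 4 The econometrics of within-group summaries

### 4.1 Identification

For cells $c$ and $c'$, let $\lambda_{c\to c'}$ minimize $E_c[e^{\lambda'(X-\mu_{c'})}]$ over $\lambda$. It is the unique slope for which the law proportional to $e^{\lambda'x}F_c(dx)$ has mean $\mu_{c'}$ (Lemma A.1).

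Let $\omega(x)\propto\exp(\lambda_{(\infty,0)\to(\infty,1)}'x)$, with $E_{\infty,0}\,\omega=1$. These weights balance the comparison group's ineligible units to its eligible units. Define

$$\nu_j=E_{\infty,1}[X^jU]-E_{\infty,0}[\omega(X)X^jU].$$

Each $\nu_j$ is a weighted DiD of residuals that involves only the comparison group.

**Theorem 4.1.** *Let $P\in\mathcal P_d$ and $\lambda=\lambda_{\star\to(\infty,1)}$. Then*

$$ATT=E_\star[Z-m_{2,0}(X)]-(\beta_{\infty,1}-\beta_{\infty,0})'E_\star\tilde X-E_\star[e^{\lambda'X}]\sum_{j\in\mathbb N^d}\frac{(-\lambda)^j}{j!}\,\nu_j. \tag{4.1}$$

The first term is the enabling group's covariate-adjusted DiD. So a DDD can still be assembled from within-group comparisons, but the comparison group now contributes an infinite series. The next theorem shows that truncating this series is asymptotically optimal among all lists of estimands.

**Theorem 4.2.** *For fixed $d$, as $\varepsilon\to0$,*

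$$N_d(\varepsilon)=\frac{1+o(1)}{d!}\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^d.$$

*In particular, no finite list of estimands identifies $ATT$ on $\mathcal P_d$.*

**Remark 4.1.** The comparison group has two unknown regressions, and a different working model may be correct in each of its cells. Formula (4.1) nevertheless needs only one series, because both cells are first balanced to the same mean. Treating the cells separately would double the leading constant.

### 4.2 Estimation

We begin with lower bounds that hold at every sample size.

**Theorem 4.3.**

*(a) Fix $d$ and write $\ell=\log(1/\varepsilon)$. As $\varepsilon\to0$, uniformly in $n$,*

$$B_{n,d}(\varepsilon)\ge(1-o(1))\frac{\ell^{d+1}}{(d+1)!\,(\log\ell)^d\log2}.$$

*(b) For all $n$, $d$, $\varepsilon>0$ and integers $1\le k\le d$,*

$$B_{n,d}(\varepsilon)\ge\frac1{16}\min\left\{\Big\lfloor\frac dk\Big\rfloor^k,\ \frac{\tanh^{2k}(r/k)}{400\,\varepsilon^2}-1\right\}.$$

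By part (a), a fixed number of statistics with $O(\log n)$ digits each cannot achieve accuracy $n^{-b}$ for any $b>0$, even with one covariate.

For the upper bounds, let $\hat\beta_c$ and $\hat U$ be the sample least squares coefficients and residuals. Let $\hat\mu_c\in[-1,1]^d$ be the sample covariate mean, rounded to within $1/n$. Given a radius $\rho\ge R+1$, let $\hat\lambda_{c\to c'}$ minimize $\hat E_c[e^{\lambda'(X-\hat\mu_{c'})}]$ over $\|\lambda\|_1\le\rho$. We estimate $\theta_c$ by

$$\hat\theta_c=\hat\beta_c'\hat E_\star\tilde X+\hat E_c[\hat w_c(X)\hat U],\qquad \hat w_c(x)=e^{-\hat\lambda_{\star\to c}'x}\,\hat E_\star\big[e^{\hat\lambda_{\star\to c}'X}\big], \tag{4.2}$$

and insert these estimates and $\hat E_\star Z$ in (2.1). Besides $\hat\mu_c$ and $\hat\beta_c$, the analyst needs only the function $\gamma\mapsto\hat E_c[e^{\gamma'X}\hat U]$, at a point unknown to the comparison group. Compressing such functions gives the main result.

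**Theorem 4.4 (Length of the shortest root-$n$ summary).** *Let $B^*=B_{n,d}(C_0/\sqrt n)$, where $C_0$ is any sufficiently large constant, depending on $\kappa$, $R$ and, in part (a), $d$. As $n\to\infty$:*

*(a) If $d$ is fixed, then*

$$B^*=(1+o(1))\frac{(\log n)^{d+1}}{2^{d+1}(d+1)!\,(\log\log n)^d\log2}.$$

*(b) If $d=(\log n)^{\alpha+o(1)}$ with $\alpha>1$, then $B^*=n^{(\alpha-1)/(\alpha+1)+o(1)}$.*

*(c) If $d\ge n^a$ with $a>0$, then $\liminf B^*/n>0$.*

The summary in (a) reports sample versions of the $\nu_j$, with fewer digits for high degrees. The summary in (b) reports low-degree moments together with a subsample of signed records.

The cost comes from combining double robustness with a one-time release. Relaxing either removes it.

**Proposition 4.1.** *There is an absolute constant $a_0>0$ with the following property. For $d\le n^{a_0}$, accuracy $O(n^{-1/2})$ is attainable with $O(d\log n)$ bits in each of two cases:*

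*(i) on the submodel of $\mathcal P_d$ in which $m_{\infty,0}$ and $m_{\infty,1}$ are affine;*

*(ii) on all of $\mathcal P_d$, if the analyst may send one follow-up query, whose length is included in the count.*

**Remark 4.2.** In the laws used for the lower bounds, five of the six working models are correct, and covariates are exactly balanced within each group. For fixed $d$, the remaining regression is a polynomial. Doubling the constant in Lemma A.2 makes it and any fixed number of its derivatives uniformly small as $\varepsilon\to0$. Bounding finitely many derivatives of the $m_c$ therefore changes neither Theorem 4.2 nor Theorem 4.4(a).

**Remark 4.3.** Several not-yet-enabled cohorts do not reduce the total length needed for the period-2 effect. Split our comparison group at random into cohorts. Their combined releases form a single message, to which Theorem 4.3 applies.

## 5 Concluding remarks

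OVS showed that a covariate-adjusted DDD is not the difference of two within-group DiDs. Under their either-or condition, no other finite list of continuous estimands from the comparison group can take the place of its DiD. Theorem 4.4 gives the required length, with the leading constant for fixed $d$ and the exponent for $d=(\log n)^\alpha$.

These are worst-case results. The $o(1)$ terms may be large at common sample sizes, so the formulas should not be read as numerical prescriptions. We do not determine the exact order in Theorem 4.4(c), and we do not treat links other than the logit.

## Appendix A: Proofs of Main Results

We use three elementary facts throughout. First, Assumption SO gives $\kappa^2\le dF_c/dF_{c'}\le\kappa^{-2}$. Second, the multinomial theorem gives, for any array $(a_j)$,

$$\sup_{\|\gamma\|_1\le\rho}\Big|\sum_j a_j\frac{\gamma^j}{j!}\Big|\le\sum_{k\ge0}\frac{\rho^k}{k!}\max_{|j|=k}|a_j|. \tag{A.1}$$

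Third, if each $a_j$ is a centered average of $m$ independent variables with values in $[-1,1]$, Hoeffding's maximal inequality gives

$$E\max_{|j|=k}|a_j|\le\sqrt{2\log(2d^k)/m}. \tag{A.2}$$

### Auxiliary lemmas

**Lemma A.1.** *On $\mathcal P_d$, the minimizer $\lambda_{c\to c'}$ exists and satisfies $\|\lambda_{c\to c'}\|_1\le4d/\kappa^3$. It is the unique slope that tilts $F_c$ to mean $\mu_{c'}$.*

*Proof.* For a unit vector $v$, let $W=v'(X-\mu_{c'})$, so that $|W|\le2\sqrt d$. Then $E_{c'}W_+=E_{c'}|W|/2\ge\kappa/(4\sqrt d)$, and hence $E_cW_+\ge\kappa^3/(4\sqrt d)$. Since $e^t\ge t_+$, the objective exceeds its value at zero when $\|\lambda\|_2>4\sqrt d/\kappa^3$. The objective is strictly convex, and its gradient vanishes exactly when the tilted mean is $\mu_{c'}$. ∎

**Lemma A.2.** *Let $\Gamma=[-r/d,r/d]^d$, and let $E_0$ be expectation under the uniform law on $[-1,1]^d$. There is $C=C(d,r)\ge2$ such that, for every integer $L\ge1$:*

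*(i) If a polynomial of degree at most $L$ is bounded in absolute value by $\eta$ on a subset of $\Gamma$ of relative volume at least $1/5$, then its coefficients are bounded by $C^L\eta$.*

*(ii) There is a linear map from arrays $a=(a_j)_{|j|\le L}$ to polynomials $\delta_a$ of degree at most $L$ such that $E_0[\delta_a(X)X^j]=a_j$. The absolute coefficients of $\delta_a$ sum to at most $C^L\max_j|a_j|$.*

*Proof.* Let $p_i$, $|i|\le L$, be the products of orthonormal Legendre polynomials. There are at most $2^{dL}$ of them. By the three-term recurrence, the absolute coefficients of the $k$th Legendre polynomial sum to at most $3^k$. Its normalizing factor is $\sqrt{2k+1}\le2^k$. So the absolute coefficients of $p_i$ sum to at most $6^L$.

(i) The Remez inequality of Brudnyi and Ganzburg (1973) states the following. If $A$ is a measurable subset of a convex body $\Gamma\subset\mathbb R^d$ and $f$ has degree at most $L$, then

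$$\sup_\Gamma|f|\le\big(4d\operatorname{vol}\Gamma/\operatorname{vol}A\big)^L\sup_A|f|.$$

Here it gives $\sup_\Gamma|f|\le(20d)^L\eta$. Rescaling $\Gamma$ to $[-1,1]^d$ and expanding in the $p_i$ bounds each coefficient of $f$ by $(d/r)^L2^{dL}6^L\sup_\Gamma|f|$.

(ii) Let $\Lambda$ be the linear functional with $\Lambda(x^j)=a_j$, and set $\delta_a=\sum_i\Lambda(p_i)p_i$. Then $E_0[\delta_af]=\Lambda(f)$ for every $f$ of degree at most $L$. The absolute coefficients of $\delta_a$ sum to at most $2^{dL}36^L\max_j|a_j|$. ∎

**Lemma A.3.** *For fixed $d$, as $\ell\to\infty$,*

$$H_d(\ell):=\sum_{j\in\mathbb N^d}\big(\ell-\log|j|!\big)_+=(1+o(1))\frac{\ell^{d+1}}{(d+1)!\,(\log\ell)^d}.$$

*Proof.* Put $L=\ell/\log\ell$. By Stirling's formula, $\log k!=k\log\ell+o(\ell)$ uniformly in $k\le2L$. In particular, terms with $|j|>2L$ vanish for large $\ell$. Therefore

$$H_d(\ell)=\ell\sum_{k\le2L}\binom{k+d-1}{d-1}\big[(1-k/L)_++o(1)\big]=(1+o(1))\frac{\ell L^d}{(d-1)!}\int_0^1t^{d-1}(1-t)\,dt.$$

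The integral equals $1/(d(d+1))$. ∎

**Lemma A.4.** *There is an absolute constant $a_0\in(0,1/2)$ such that the following hold uniformly over $\mathcal P_d$.*

*(i) If $\rho\ge R+1$ is fixed and $d\le n^{a_0}$, then $\hat\theta_c-\theta_c=O_p(n^{-1/2})$ for each untreated cell. When $m_c$ is affine, this holds for any uniformly bounded weights that depend only on the covariates and cell labels.*

*(ii) Let $d$ be fixed and $\rho=R+1+4d/\kappa^3$. The same rate holds for cell $(\infty,0)$ when $\hat w_{\infty,0}$ is replaced by $\hat\omega\,\hat w_{\infty,1}$. Here $\hat\omega(x)\propto\exp(\hat\lambda_{(\infty,0)\to(\infty,1)}'x)$ and $\hat E_{\infty,0}\,\hat\omega=1$.*

*Proof.* Write $\tilde O(b_n)$ for $O_p(d^Ab_n)$, where $A$ is an absolute constant. We take $a_0$ so small that every $\tilde O(n^{-1/2})$ term below is $o_p(1)$ and every $\tilde O(n^{-1})$ term is $o_p(n^{-1/2})$. Condition on the cell labels. With probability tending to one, every cell size $n_c$ is at least $\kappa n/2$.

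*Preliminary bounds.* By (A.1) and (A.2),

$$(\hat E_c-E_c)[g\,e^{\lambda'X}]=\tilde O(n^{-1/2}),$$

uniformly over $\|\lambda\|_1\le\rho$ and over products $g$ of two of $1,Z,X_1,\dots,X_d$. The matrix $G_c=E_c\tilde X\tilde X'$ has smallest eigenvalue at least $\kappa/(3d)$. Hence $\hat\beta_c-\beta_c=\tilde O(n^{-1/2})$, and affine functions with bounded $L^2(F_c)$ norm have coefficients $\tilde O(1)$.

Let $\psi$ and $\hat\psi$ be the population and sample objectives that define $\lambda=\lambda_{c\to c'}$ and $\hat\lambda$. On the ball $\|\cdot\|_1\le\rho$ we have $\nabla^2\psi\succeq\kappa e^{-2\rho}I$. If $\lambda$ lies in this ball, optimality of $\hat\lambda$ gives $\nabla\hat\psi(\hat\lambda)'(\hat\lambda-\lambda)\le0$, so

$$\kappa e^{-2\rho}\|\hat\lambda-\lambda\|_2\le\|\nabla\psi(\hat\lambda)-\nabla\hat\psi(\hat\lambda)\|_2=\tilde O(n^{-1/2}). \tag{A.3}$$

*Affine case.* Put $\bar x=\hat E_\star\tilde X$. Then

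$$\hat\theta_c-\theta_c=(\hat E_\star-E_\star)m_c+(\hat\beta_c-\beta_c)'\bar x+\hat E_c[\hat w_c\hat U].$$

The first term is $O_p(n^{-1/2})$, since $|m_c|\le1$ almost surely. Given all covariates, the errors $U_i$ in cell $c$ are independent, centered, and have variance at most one. The other two terms thus have conditional mean zero. Their conditional variances are at most $\bar x'\hat G_c^{-1}\bar x/n_c$ and $\sup\hat w_c^2/n_c$, the latter because $\hat U$ is an orthogonal projection of $U$. We have $\hat w_c\le e^{2\rho}$. Also, $\bar x'\hat G_c^{-1}\bar x$ is within $\tilde O(n^{-1/2})$ of

$$\sup_{f\text{ affine}}\frac{(E_\star f)^2}{E_cf^2}\le\kappa^{-2}.$$

Both terms are therefore $O_p(n^{-1/2})$.

*Logistic case.* Let $w=dF_\star/dF_c$. Here $\lambda_{\star\to c}=-\gamma_c$. By (A.3), $v=\log(\hat w_c/w)$ is affine with coefficients $\tilde O(n^{-1/2})$, and $\hat\lambda_{\star\to c}$ is interior with probability tending to one. Its first-order condition reads

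$$\hat E_\star[\tilde X/\hat w_c]=(1,\hat\mu_c')'=\hat E_c\tilde X+\tilde O(n^{-1}). \tag{A.4}$$

Since $\hat E_\star\tilde X-\hat E_c[\hat w_c\tilde X]=\tilde O(n^{-1/2})$, replacing $\hat\beta_c$ by $\beta_c$ in (4.2) changes $\hat\theta_c$ by $\tilde O(n^{-1})$.

Let $p(X)$ be the least squares projection of $wU$ on $\tilde X$ in cell $c$. Treating $v$ as a fixed affine function, $E_c[wUv]=E_c[pv]=E_\star[pv/w]$. Expanding $e^{\pm v}$, and applying (A.4) to $p$, we obtain

$$\hat E_c[\hat w_cU]=\hat E_c[wU]+E_c[pv]+\tilde O(n^{-1}),$$

$$\hat E_cp=\hat E_\star[p/w]-E_c[pv]+\tilde O(n^{-1}).$$

Eliminating $E_c[pv]$ gives

$$\hat\theta_c=\hat E_\star[\beta_c'\tilde X+p/w]+\hat E_c[wU-p]+\tilde O(n^{-1}).$$

The sum of the two averages has mean $\theta_c$. Its variance is $O(1/n)$ with a constant free of $d$, because $E_c(\beta_c'\tilde X)^2\le1$, $E_cU^2\le1$, $E_cp^2\le\kappa^{-4}$ and $\kappa^2\le w\le\kappa^{-2}$. This proves (i).

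*Part (ii).* The new weights are at most $e^{4\rho}$, so the affine case is covered by (i). In the logistic case, Lemma A.1 puts every population slope in the ball. By (A.3), $\hat\omega\,\hat w_{\infty,1}$ is uniformly within $O_p(n^{-1/2})$ of $\omega(x)e^{-\lambda'x}E_\star e^{\lambda'X}$, where $\lambda=\lambda_{\star\to(\infty,1)}$. The proof of Theorem 4.1 below, which uses only Lemma A.1, shows that this function is $w=dF_\star/dF_{\infty,0}$. Hence

$$\hat\theta_{\infty,0}=\beta_{\infty,0}'E_\star\tilde X+E_{\infty,0}[wU]+O_p(n^{-1/2})=\theta_{\infty,0}+O_p(n^{-1/2}).\qquad∎$$

### Laws used for the lower bounds

Let $F_0$ be uniform on $[-1,1]^d$ or on $\{-1,1\}^d$, with expectation $E_0$. For $\|\gamma\|_1\le r$, let $F_\gamma\propto e^{\gamma'x}F_0$. For a function $\delta$ with $|\delta|\le1$, define $P_{\delta,\gamma}$ as follows.

- The four cells are equally likely.
- $X\sim F_0$ in both cells of the comparison group, and $X\sim F_\gamma$ in both cells of the enabling group.
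- All period-1 outcomes are zero.
- Given $(S,Q,X)$, the outcomes $Y_2(\infty)$ and $Y_2(2)$ take values in $\{-1,1\}$, with means $-Q\delta(X)$ and $0$.

Assumption ID holds, and all three propensity scores are logistic with slope $0$ or $\gamma$. Since $e^{-1}\le dF_\gamma/dF_0\le e$, cell probabilities given $X$ are at least $1/(2+2e)>0.1$. Covariance matrices are at least $I/(3e)\succ0.1I$. So $P_{\delta,\gamma}\in\mathcal P_d$, and its $ATT$ is

$$\Theta_\delta(\gamma)=\frac{E_0[\delta(X)e^{\gamma'X}]}{E_0[e^{\gamma'X}]}.$$

The denominator is at most 2. By (A.1), the numerator differs from its Taylor polynomial $\sum_{|j|\le L}E_0[\delta X^j]\gamma^j/j!$ by at most $1/(L+1)!$.

The comparison group's observable law depends only on $\delta$, and the enabling group's only on $\gamma$. Let $\zeta$ collect the shared seed, the cell labels, and independent uniform variables that generate the sample. The law of $\zeta$ does not depend on $(\delta,\gamma)$, and every procedure can be written as

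$$M=M(\delta,\zeta),\qquad\widehat{ATT}=h(M,\gamma,\zeta). \tag{A.5}$$

### Proof of Theorem 4.1

By (2.1) and expansion of $e^{-\lambda'X}$, it suffices to show that

$$\theta_c-\beta_c'E_\star\tilde X=E_\star[e^{\lambda'X}]\;E_c[\omega_c(X)e^{-\lambda'X}U]$$

for $c=(\infty,1)$ with $\omega_c=1$, and for $c=(\infty,0)$ with $\omega_c=\omega$.

If $m_c$ is affine, both sides vanish. Otherwise $F_c$ is an exponential tilt of $F_\star$, and so is $\omega_cF_c$. The latter has mean $\mu_{\infty,1}$. By the uniqueness in Lemma A.1, $\omega_cF_c=e^{\lambda'x}F_\star/E_\star e^{\lambda'X}$. Hence $\omega_ce^{-\lambda'x}E_\star e^{\lambda'X}=dF_\star/dF_c$, and the right side equals $\int(m_c-\beta_c'\tilde x)\,dF_\star$. ∎

### Proof of Theorem 4.2

Write $\ell=\log(1/\varepsilon)$ and fix $\eta\in(0,1)$.

*Upper bound.* Let $L=\lceil(1+\eta)\ell/\log\ell\rceil$. Report $\mu_{\infty,1}$, $\beta_{\infty,1}-\beta_{\infty,0}$ and $(\nu_j)_{|j|\le L}$. These are continuous in total variation, because the Gram matrices are uniformly nonsingular and the objective defining $\omega$ is uniformly strongly convex on bounded sets.

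By Lemma A.1, $\lambda$, $\omega$ and the $\nu_j$ are bounded by constants depending only on $d$ and $\kappa$. By (A.1), truncating (4.1) at degree $L$ leaves an error of at most $e^{O(L)}/L!=\varepsilon^{1+\eta+o(1)}$. So $N_d(\varepsilon)\le\binom{L+d}d+2d+1$ for small $\varepsilon$.

*Lower bound.* Let $L=\lfloor(1-\eta)\ell/\log\ell\rfloor$, and suppose a list $\Psi$ of length $N<\binom{L+d}d$ has accuracy $\varepsilon$. Take $F_0$ uniform on $[-1,1]^d$. Consider the arrays with $\max_{|j|\le L}|a_j|=C^{-2L}$ and $a_j=0$ for $L<|j|\le2L$. They form a centrally symmetric topological sphere of dimension at least $N$.

Lemma A.2(ii), with degree $2L$, gives $|\delta_a|\le1$. The comparison group's law is continuous in $a$ in total variation. By the Borsuk–Ulam theorem, some $\delta_a$ and $\delta_{-a}=-\delta_a$ give the same value of $\Psi$. Their effects are opposite, so $|\Theta_{\delta_a}(\gamma)|\le\varepsilon$ for all $\gamma\in\Gamma$.

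The polynomial $\sum_ja_j\gamma^j/j!$ is therefore bounded by $2\varepsilon+1/(2L+1)!$ on $\Gamma$. One of its coefficients has absolute value at least $C^{-2L}/L!$. Lemma A.2(i) yields

$$2\varepsilon\ge\frac{C^{-4L}}{L!}-\frac1{(2L+1)!}=\varepsilon^{1-\eta+o(1)},$$

which is false for small $\varepsilon$. Since $\binom{L+d}d=(1+o(1))L^d/d!$ and $\eta$ is arbitrary, the theorem follows. ∎

### Proof of Theorem 4.3

*Part (a).* Take $F_0$ uniform on $[-1,1]^d$. Let $L$ be the least integer with $(L+1)!\ge1/\varepsilon$, so $L=(1+o(1))\ell/\log\ell$. Let $\mathcal A$ consist of the arrays $(a_j)_{|j|\le L}$ in which each $a_j\in[0,C^{-L}]$ is a multiple of $7C^L\varepsilon\,|j|!$. Then $|\delta_a|\le1$ for $a\in\mathcal A$, and

$$\log|\mathcal A|\ge H_d(\ell-2L\log C-\log7)=(1-o(1))H_d(\ell).$$

Consider a $B$-bit procedure with accuracy $\varepsilon$. Draw $a$ uniformly from $\mathcal A$ and $\gamma$ uniformly from $\Gamma$. Using (A.5), fix a value of $\zeta$ for which the probability of error at most $\varepsilon$ is at least $2/3$. Call $a$ *good* if the error is at most $\varepsilon$ on at least $3/5$ of $\Gamma$. The fraction $f$ of good arrays satisfies $f+\frac35(1-f)\ge\frac23$, so $f\ge1/6$.

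Suppose two good arrays $a$ and $b$ produce the same message. Then $|\Theta_{\delta_a}-\Theta_{\delta_b}|\le2\varepsilon$ on at least $1/5$ of $\Gamma$. On that set,

$$\Big|\sum_{|j|\le L}(a_j-b_j)\frac{\gamma^j}{j!}\Big|\le4\varepsilon+\frac2{(L+1)!}\le6\varepsilon.$$

By Lemma A.2(i), $|a_j-b_j|\le6C^L\varepsilon\,j!$. This is less than the grid spacing, so $a=b$. Hence $2^B\ge|\mathcal A|/6$, and Lemma A.3 completes the proof.

*Part (b).* Take $F_0$ uniform on $\{-1,1\}^d$ and put $\tau=\tanh(r/k)$. Let $D$ be the largest integer with $D\le\lfloor d/k\rfloor^k$ and $D<\tau^{2k}/(400\varepsilon^2)$. It suffices to prove $B\ge D/16$, and we may assume $D\ge1$.

Choose $k$ disjoint blocks of $\lfloor d/k\rfloor$ coordinates. Choose $D$ distinct sets $J$, each containing exactly one coordinate from each block, and write $x^J=\prod_{i\in J}x_i$. For independent uniform signs $\sigma=(\sigma_J)$, let

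$$g_\sigma(x)=D^{-1/2}\sum_J\sigma_Jx^J,\qquad\delta_\sigma=\max\{-1,\min\{1,g_\sigma/10\}\}.$$

Let $\gamma_J$ equal $r/k$ on $J$ and zero elsewhere. Then $dF_{\gamma_J}/dF_0=\prod_{i\in J}(1+\tau x_i)$. Flipping all coordinates in one block changes the sign of $\delta_\sigma$. Every proper subset $I\subset J$ misses a block, so $E_0[\delta_\sigma X^I]=0$. Consequently,

$$\Theta_{\delta_\sigma}(\gamma_J)=\tau^kE_0[\delta_\sigma X^J].$$

Next, $|10\delta_\sigma-g_\sigma|=(|g_\sigma|-10)_+\le g_\sigma^2/40$, and $E_\sigma g_\sigma(x)^4\le3$ for every $x$. Bessel's inequality gives

$$E_\sigma\sum_J\Big(10E_0[\delta_\sigma X^J]-\frac{\sigma_J}{\sqrt D}\Big)^2\le\frac3{1600}.$$

Draw $J$ uniformly. By Markov's inequality, the corresponding term exceeds $1/(4D)$ with probability at most $0.0075$. Outside that event,

$$\sigma_J\Theta_{\delta_\sigma}(\gamma_J)\ge\frac{\tau^k}{20\sqrt D}>\varepsilon.$$

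Let $\pi_J$ be the probability that the sign of $h(M,\gamma_J,\zeta)$ differs from $\sigma_J$, counting zero as positive. The average of the $\pi_J$ is at most $1/3+0.0075<0.35$. Let $h_2$ be the binary entropy in bits. Independence of the signs, Fano's inequality and concavity of $h_2$ give

$$B\ge I(\sigma;M\mid\zeta)\ge\sum_JI(\sigma_J;M\mid\zeta)\ge\sum_J\big(1-h_2(\pi_J)\big)\ge D\big(1-h_2(0.35)\big)\ge\frac D{16}.\qquad∎$$

### Proof of Theorem 4.4

Write $\ell=\frac12\log n$ and $L=\ell/\log\ell$. In both upper bounds, the comparison group sends $\hat\mu_c$ and $\hat\beta_c$ for its two cells. The entries of $\hat\beta_c$ are clipped to $[-n,n]$ and rounded to within $1/n$. This takes $O(d\log n)$ bits and adds an error of $O_p(d/n)$.

*Part (a).* The lower bound is Theorem 4.3(a). For the upper bound, use the estimator of Lemma A.4(ii). It involves the remaining comparison data only through

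$$\hat E_\star[e^{\hat\lambda'X}]\sum_j\frac{(-\hat\lambda)^j}{j!}\hat\nu_j,\qquad\hat\nu_j=\hat E_{\infty,1}[X^j\hat U]-\hat E_{\infty,0}[\hat\omega X^j\hat U],$$

where $\hat\lambda=\hat\lambda_{\star\to(\infty,1)}$. The analyst can compute $\hat\lambda$ and the leading factor, which is at most $e^\rho$. The comparison group can compute the $\hat\nu_j$. Since $\hat E_c\hat U^2\le1$, we have $|\hat\nu_j|\le V:=1+e^{2\rho}$.

For $|j|=k\le2L$, send $\hat\nu_j$ to within $\eta_k=n^{-1/2}k!/(2\rho)^k$. This takes $\lceil\log_2(V/\eta_k)\rceil_+$ bits. Replace the higher moments by zero. By (A.1), the error in the series is at most

$$2n^{-1/2}+V\sum_{k>2L}\frac{\rho^k}{k!}=2n^{-1/2}+n^{-1+o(1)}.$$

The number of bits is at most $H_d(\ell+O(L))/\log2+O(\log n)$. Lemmas A.3 and A.4 give the claim.

*Part (b).* Put $k=\lceil2L/(\alpha+1)\rceil$ and $b=(\alpha-1)/(\alpha+1)$. Then $e^{O(k)}=n^{o(1)}$, both $k!$ and $k^k$ equal $n^{1/(\alpha+1)+o(1)}$, and

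$$\lfloor d/k\rfloor^k=n^{b+o(1)},\qquad\binom{d+k}k=n^{b+o(1)},\qquad n\tanh^{2k}(r/k)=n^{b+o(1)}.$$

The lower bound follows from Theorem 4.3(b).

For the upper bound, use (4.2) with $\rho=R+1$, and treat the two cells of the comparison group separately. Let $a_j=\hat E_c[X^j\hat U]$. We must convey $\sum_ja_j\gamma^j/j!$ to within $O(n^{-1/2})$ on $\|\gamma\|_1\le\rho$. Send each $a_j$ with $|j|\le k$ to within $1/n$.

Since $\hat E_c|\hat U|\le1$, we can define a random pair $(s,x)$ that equals $(\operatorname{sign}\hat U_i,X_i)$ with probability $|\hat U_i|/n_c$ and $(0,0)$ otherwise. Given the data, $E[sx^j]=a_j$. Draw

$$m=\big\lceil n\log(2d)\,(2\rho)^{2k}/(k!)^2\big\rceil=n^{b+o(1)}$$

independent copies, and let $\bar a_j$ be the average of $sx^j$. By (A.2) and $\sqrt{2i}\le2^i$,

$$E\sum_{i>k}\frac{\rho^i}{i!}\max_{|j|=i}|\bar a_j-a_j|\le\sqrt{\frac{\log(2d)}m}\;\frac{e^{2\rho}(2\rho)^k}{k!}\le\frac{e^{2\rho}}{\sqrt n}.$$

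Select a realization for which the sum is at most this bound. Send its pairs, with coordinates rounded to within $1/n$ inside $[-1,1]$. Rounding changes a monomial of degree $i$ by at most $i/n$.

The analyst uses the transmitted moments up to degree $k$, and the moments of the transmitted pairs above degree $k$. By (A.1), the error is $O(n^{-1/2})$ uniformly in $\gamma$. The length is $O\big(\big[\binom{d+k}k+dm\big]\log n\big)=n^{b+o(1)}$. Lemma A.4(i) completes the proof.

*Part (c).* Apply Theorem 4.3(b) with the fixed value $k=\lceil2/a\rceil$. For large $n$ we have $\lfloor d/k\rfloor^k\ge n$, and the second term of the minimum is $n\tanh^{2k}(r/k)/(400C_0^2)-1$. ∎

### Proof of Proposition 4.1

(i) Set the weights in (4.2) to zero for the two cells of the comparison group. Only the rounded $\hat\beta_c$ need to be sent, and Lemma A.4(i) applies.

(ii) The comparison group sends $\hat\mu_c$ and $\hat\beta_c$ for its two cells. The analyst returns the two vectors $\hat\lambda_{\star\to c}$, and the comparison group replies with the two numbers $\hat E_c[e^{-\hat\lambda_{\star\to c}'X}\hat U]$. Rounding every entry to within $1/n$ takes $O(d\log n)$ bits and changes (4.2) by $O_p(d/n)$. Lemma A.4(i) applies again. ∎
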